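\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

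\begin{document}

\title[Rank recovery with multi-penalty regularization]{Nearly optimal rank recovery in matrix unmixing problems by multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by imaging and signal processing problems in which a low-rank component is mixed with a dense perturbation before it is measured, we ask how large the signal-to-noise ratio must be for the rank to be identifiable from incomplete linear data, uniformly over all perturbations bounded in the spectral norm.

For real $n\times n$ matrices of rank at most $r$ and $m$ measurements, where $C_0nr\le m\le n^2/2$ with a universal constant $C_0$, we show that the best possible ratio is $L\sqrt r$ with $L=n^2/m$, up to a factor $O(\log^2L)$. The lower bound holds for every linear operator and every decoder. The upper bound is attained by sums of two-sided random sketches, decoded by a convex functional with a nuclear and a spectral norm penalty, followed by thresholding. For fixed $L$ and $r$ the ratio therefore stays bounded as $n$ grows, whereas Gaussian measurements require a ratio of order $\sqrt{nL}$. We obtain corresponding bounds for noise bounded in any Schatten norm with exponent $p\ge2$.
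\end{abstract}

\maketitle

\section{Introduction}

In dynamic medical imaging, array processing and system identification, the quantity of interest is often a matrix of small rank, and the rank is the number of sources that have generated it. Such a matrix is rarely available in pure form. It is superposed with a background of full rank, and only the mixture reaches the measurement device.

In mathematical terms, we are given data
\begin{equation}\label{eq:model}
  y=\cA(U+V),
\end{equation}
where $\cA\colon\R^{n\times n}\to\R^m$ is linear, $U$ has rank at most $r$, and $V$ is noise. We assume that the non-zero singular values of $U$ exceed $c$ and that all singular values of $V$ are below $d$. Apart from this, $V$ is arbitrary and may depend on $U$ and $\cA$. If the whole mixture is observed, thresholding reveals the rank of $U$ as soon as $c/d\ge2$. We want to know what happens to this ratio when the data are compressed by the factor
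\[
  L:=n^2/m.
\]

The amplification of noise that enters before the measurement is known as \emph{noise folding}. For white noise and standard sensing operators, the variance is multiplied by the compression factor; see \cite{AE} for vectors and \cite{HWZ} for matrices. Deterministic noise on sparse vectors was studied in \cite{AFP}, and multi-penalty functionals that model signal and noise separately were applied to the problem in \cite{NP}. Our starting point is the work of Grasmair and Naumova \cite{GN}. They considered sparse vectors with entries larger than $c$ and noise with entries smaller than $d$. For a given sensing matrix they derived a ratio $c/d$ that suffices for support recovery on this whole class, and they evaluated it numerically for Gaussian matrices. Their approach leads to two questions: what is the smallest ratio achievable with $m$ measurements, and does a multi-penalty method attain it? For vectors, the first question also arises in Roth's theory of analog codes \cite{Roth}. One can then limit the folding by cutting the coordinates into blocks and measuring every block separately. This device is not available for the matrix problem \eqref{eq:model}, since the singular vectors of $U$ can be arbitrary.

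The existing theory of low-rank recovery \cite{RFP,CP} provides the following. For $m\ge Cnk$ Gaussian measurements of an arbitrary matrix $X$, nuclear norm minimization returns $\hat X$ with
\begin{equation}\label{eq:classical}
  \|\hat X-X\|_2\le\frac{C}{\sqrt k}\sum_{i=k+1}^{n}\sigma_i(X),
\end{equation}
see for instance \cite{KKRT}. Here $\|\cdot\|_p$ denotes the Schatten norm. The choice $k\approx m/n$ shows that a ratio $c/d$ of order $\sqrt{nL}$ is sufficient. In the other direction, the projection argument of \cite{CDD} shows that a ratio of order $\sqrt{Lr}$ is necessary.

We prove that neither bound has the correct order in general. If $C_0nr\le m\le n^2/2$, then the smallest ratio $R$ achievable by any linear operator and any decoder satisfies
\begin{equation}\label{eq:law}
  \frac{L\sqrt r}{C\log^2L}\le R\le CL\sqrt r .
\end{equation}
The upper bound comes from a random operator and a convex multi-penalty decoder for which, simultaneously for all $X$,
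\begin{equation}\label{eq:new}
  \|\hat X-X\|_\infty\le\frac1{\sqrt r}\sum_{i=r+1}^{s}\sigma_i(X),\qquad s\le C_0Lr .
\end{equation}
In contrast to \eqref{eq:classical}, only $O(Lr)$ singular values of the noise contribute to the error, however large $n$ is. No decoder can achieve this from Gaussian measurements when $m$ is much larger than $nr$: these lose a factor of order $\sqrt{m/(nr)}$. To our knowledge, both inequalities in \eqref{eq:law} are new.

Several ideas in the proofs have precedents. Our operators are matrix analogues of expander graphs. Lemma~\ref{le:iso} is close in spirit to the subspace decoupling property of random quantum channels \cite{HP} and, for a single vector, to the estimates in \cite{ASW}. Giving priority to large singular values imitates the expander argument of \cite{BGIKS}. Stacking an incoherent operator with a recovery operator was used for vectors in \cite{NNW}, and the use of Mirsky's inequality follows \cite{OMFH}. The lower bound combines a two-sided version of the reweighting lemma of \cite{CLM}, related to operator scaling \cite{Gur}, with Maurey's empirical method \cite{Pis} and the iterated Khintchine inequality \cite{HaP}.

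\subsection{Content of the paper}
Section~\ref{se:reg} introduces the functional and the sets of exact rank recovery. Section~\ref{se:gauss} shows the limitation of Gaussian operators. The main results are in Sections~\ref{se:upper} and~\ref{se:lower}: the former proves \eqref{eq:new}, and the latter constructs a nearly low-rank matrix in the kernel of an arbitrary operator. In Section~\ref{se:adm} we deduce \eqref{eq:law} and its version for Schatten norms, and we compare our decoder with nuclear norm minimization.

\section{Multi-Penalty and Single-Penalty Regularization for Matrices}\label{se:reg}

We write $\M:=\R^{n\times n}$. The singular values of a matrix $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, continued by zeros. Thus $\|Z\|_1$, $\|Z\|_2$ and $\|Z\|_\infty$ are the nuclear, Frobenius and spectral norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We set
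\[
  \|Z\|_{(k)}:=\sum_{i\le k}\sigma_i(Z),\qquad
  \tau_{r,p}(Z):=\bigl\|(\sigma_i(Z))_{i>r}\bigr\|_{\ell^p}.
\]
The first quantity is the Ky Fan norm. A matrix with orthonormal columns is called an \emph{isometry}. The letter $C$ denotes positive universal constants that may change from line to line; constants with an index are fixed.

For $c,d>0$, $1\le r<n$ and $2\le p\le\infty$, let
\[
  \cS^p_{c,d,r}:=\bigl\{(U,V):\ \rank U\le r,\ \ \sigma_i(U)>c\text{ for }i\le\rank U,\ \ \|V\|_p<d\bigr\}.
\]
For $p=\infty$ and diagonal matrices, this is the class studied in \cite{GN}.

\begin{definition}
  We call $\cS^p_{c,d,r}$ a \emph{set of exact rank recovery} for $\cA$ if some map sends $\cA(U+V)$ to $\rank U$ for all $(U,V)\in\cS^p_{c,d,r}$. This property depends only on $c/d$ and persists when $c/d$ increases. The infimum of the ratios for which it holds is denoted by $R_{p,r}(\cA)\in[0,\infty]$.
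\end{definition}

The definition allows arbitrary decoders. The one we use is based on the convex problem
\begin{equation}\label{eq:multi}
  T_{\alpha,\beta}(U,V):=\|\cA(U+V)-y\|_2+\alpha\|U\|_1+\beta\|V\|_\infty\to\min_{U,V}.
\end{equation}
The fidelity term is not squared, which will make the parameters independent of the noise level. As in \cite{GN}, the two penalties can be merged into a single one.

\begin{lemma}\label{le:single}
  Let $\alpha>0$ and $\beta=s\alpha$ with an integer $1\le s\le n$. If $(\hat U,\hat V)$ solves \eqref{eq:multi}, then $\hat X=\hat U+\hat V$ minimizes $\|\cA X-y\|_2+\alpha\|X\|_{(s)}$.
\end{lemma}

\begin{proof}
  If $X=U+V$, then $\|X\|_{(s)}\le\|U\|_1+s\|V\|_\infty$. Equality holds when $U$ is obtained by soft thresholding the singular values of $X$ at $\sigma_s(X)$.
\end{proof}

The case $s=n$ is single-penalty nuclear norm regularization. Our lower bounds rest on the following observation.

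\begin{lemma}\label{le:nec}
  Every non-zero $Z\in\ker\cA$ satisfies $R_{p,r}(\cA)\ge2\sigma_1(Z)/\tau_{r,p}(Z)$.
\end{lemma}

\begin{proof}
  Let $Z=\sum_i\sigma_ix_iy_i^T$ be a singular value decomposition, and put
  \[
    U':=\sigma_1\sum_{i=2}^rx_iy_i^T,\qquad U:=U'+\sum_{i\le r}\sigma_ix_iy_i^T,\qquad V:=\frac12\sum_{i>r}\sigma_ix_iy_i^T .
  \]
  If $c<\sigma_1$ and $d>\tau_{r,p}(Z)/2$, then $(U,V)$ and $(U',-V)$ belong to $\cS^p_{c,d,r}$. They produce the same data, although $\rank U=r$ and $\rank U'=r-1$.
\end{proof}

\section{Sets of Exact Rank Recovery---Gaussian Setting}\label{se:gauss}

We first show that the ratio $\sqrt{nL}$ obtained from \eqref{eq:classical} cannot be improved for Gaussian operators.

\begin{proposition}\label{pr:gauss}
  Let $n\le m\le n^2/2$, and let $\cA$ have independent standard Gaussian entries. With probability at least $1-Ce^{-n/C}$ we have $R_{\infty,r}(\cA)\ge\sqrt{nL}/C$ for all $1\le r<n$.
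\end{proposition}

\begin{proof}
  Let $\cP$ be the orthogonal projection onto $(\ker\cA)^\perp$ and let $X=e_1e_1^T$. By rotational invariance,
  \[
    \cP X=\ell X+\sqrt{\ell(1-\ell)}\,G/\|G\|_2,
  \]
  where $\ell$ has the beta distribution with parameters $m/2$ and $(n^2-m)/2$, and $G$ is a standard Gaussian matrix with the entry $G_{11}$ set to zero. With the stated probability, $\ell\le3/(2L)\le3/4$ and $\|G\|_\infty\le C\|G\|_2/\sqrt n$. Then $Z=X-\cP X$ lies in $\ker\cA$ and satisfies $\sigma_1(Z)\ge1/4$ and $\sigma_2(Z)\le C/\sqrt{nL}$. Now apply Lemma~\ref{le:nec}.
\end{proof}

\begin{remark}
  The loss occurs because $\cP$ spreads a matrix of rank one over $n$ singular directions, through each of which noise can enter. We therefore look for operators that increase the rank only by a factor independent of $n$.
\end{remark}

\section{Sets of Exact Rank Recovery---Multi-Penalty Setting}\label{se:upper}

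Fix positive integers $b\le n$ and $D$, and put $\mu:=b/n$ and $\lambda:=D\mu$. Let $B_t,B_t'\in\R^{b\times n}$, $1\le t\le D$, have independent $N(0,1/n)$ entries. We define
\begin{equation}\label{eq:Phi}
  \Phi(Z):=\sum_{t=1}^DB_tZB_t'^T,\qquad \bar\Phi:=\frac{\Phi}{\mu\sqrt D},
\end{equation}
so that $\E\|\bar\Phi(Z)\|_2^2=\|Z\|_2^2$. For $X\in\R^{n\times l}$ with columns $x_i$, let $B[X]\in\R^{b\times lD}$ be the matrix with columns $B_tx_i$, ordered lexicographically in $(i,t)$. Define $B'[X]$ in the same way. For diagonal $\Sigma$ we then have
\begin{equation}\label{eq:fact}
  \Phi(X\Sigma Y^T)=B[X]\,(\Sigma\otimes\Id_D)\,B'[Y]^T .
\end{equation}

If $X$ is an isometry, then $\|B[X]\|_2^2$ is about $\lambda l$. The next lemma says that $B[X]$ is a multiple of an isometry, up to an error that does not grow with $\lambda$.

\begin{lemma}\label{le:iso}
  Let $k\ge1$, $kD^2\le n$ and $\lambda\ge2$. With probability at least $1-3e^{-5n}$, for every $l\le2k$ and every isometry $X\in\R^{n\times l}$ there is an isometry $O\in\R^{b\times lD}$ with
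  \[
    \|B[X]-\sqrt\mu\,O\|_2\le C_1\sqrt l .
  \]
  Here $C_1\ge1$ is a universal constant.
\end{lemma}

\begin{proof}
  Note that $lD\le2n/D=2b/\lambda\le b$. Fix $l$, equip $\R^{lD\times lD}$ with the norm $|H|:=\sqrt{l\mu}\,\|H\|_2+l\|H\|_\infty$, and consider the trilinear form
  \[
    F(X,X',H):=\bigl\langle B[X]^TB[X']-\mu\,(X^TX')\otimes\Id_D,\ H\bigr\rangle .
  \]
  Suppose that $\|X\|_\infty$, $\|X'\|_\infty$ and $|H|$ are at most one. Then $nF=g^T\Omega g-\tr\Omega$, where $g$ is the standard Gaussian vector of the entries of the matrices $\sqrt nB_t$, and
  \[
    \Omega=\Id_b\otimes\bigl((X\otimes\Id_D)H(X'\otimes\Id_D)^T\bigr).
  \]
  We have $\|\Omega\|_2\le\sqrt b\,\|H\|_2$ and $\|\Omega\|_\infty\le\|H\|_\infty$. By the Hanson--Wright inequality \cite{RV}, the bound $|g^T\Omega g-\tr\Omega|\le C(\sqrt u\,\|\Omega\|_2+u\|\Omega\|_\infty)$ fails with probability at most $2e^{-u}$. With $u=16nl$ it gives $|F|\le C$.

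  The three unit balls have total dimension $2nl+l^2D^2\le4nl$. Hence they have $1/6$-nets whose product contains at most $13^{4nl}\le e^{11nl}$ points. The norm of a trilinear form is at most twice its maximum modulus on this product. A union bound over the nets and over $l$ shows that, with probability at least $1-3e^{-5n}$,
  \begin{equation}\label{eq:tri}
    |F(X,X',H)|\le C\|X\|_\infty\|X'\|_\infty|H|\qquad\text{for all }X,X',H\text{ and }l\le2k .
  \end{equation}

  Now let $X$ be an isometry, let $\gamma_i$ be the eigenvalues of $B[X]^TB[X]-\mu\Id$, and put $\Gamma:=\sum_i\min\{\gamma_i^2/\mu,|\gamma_i|\}$. Let $H$ have the same eigenvectors and the eigenvalues $\sgn(\gamma_i)\min\{|\gamma_i|/\mu,1\}$. Then $F(X,X,H)=\Gamma$, $\mu\|H\|_2^2\le\Gamma$ and $\|H\|_\infty\le1$. Thus \eqref{eq:tri} yields $\Gamma\le C(\sqrt{l\Gamma}+l)$, whence $\Gamma\le Cl$. For the isometry $O$ in a polar decomposition of $B[X]$,
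  \[
    \|B[X]-\sqrt\mu\,O\|_2^2=\sum_i\bigl(\sqrt{\mu+\gamma_i}-\sqrt\mu\bigr)^2\le\Gamma .\qedhere
  \]
\end{proof}

Singular values of very different sizes require one isometry that works for all initial segments of $X$ at once.

\begin{lemma}\label{le:nested}
  Put $C_2:=48C_1$. On the event of Lemma~\ref{le:iso}, we have $\|B_t\|_\infty\le C_2$ for all $t$, and for every isometry $X\in\R^{n\times k}$ there is an isometry $O\in\R^{b\times kD}$ with the following properties.
  \begin{enumerate}
  \item[(i)] For every $l\le k$, the first $lD$ columns of $B[X]-\sqrt\mu\,O$ have Frobenius norm at most $C_2\sqrt l$.
  \item[(ii)] If $X'$ is an isometry with at most $k$ columns and $X^TX'=0$, then $\|O^TB[X']\|_2\le C_2\sqrt k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The case $l=1$ of Lemma~\ref{le:iso} gives $\|B_t\|_\infty\le1+C_1$.

  Let $X_j$ consist of the first $\min\{9^j,k\}$ columns of $X$. We construct isometries $O_j$, each extending the previous one, such that
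  \[
    \varepsilon_j:=\|B[X_j]-\sqrt\mu\,O_j\|_2\le15C_13^j .
  \]
  Lemma~\ref{le:iso} provides $O_0$. Given $O_j$, it provides an isometry $(O',O'')$ for $X_{j+1}$ with error at most $f:=C_13^{j+1}$, where the block $O'$ corresponds to $X_j$. Then
  \[
    \sqrt\mu\,\|O_j^TO''\|_2=\sqrt\mu\,\|(O_j-O')^TO''\|_2\le\varepsilon_j+f .
  \]
  Let $\tilde O$ be the isometry in a polar decomposition of $(\Id-O_jO_j^T)O''$. Since $kD\le b$, we may choose its range orthogonal to that of $O_j$. If $s_i\in[0,1]$ are the singular values of $(\Id-O_jO_j^T)O''$, then
  \[
    \|\tilde O-O''\|_2^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\|O_j^TO''\|_2^2 .
  \]
  Hence $O_{j+1}:=(O_j,\tilde O)$ satisfies $\varepsilon_{j+1}\le(1+\sqrt2)(\varepsilon_j+f)\le15C_13^{j+1}$. We stop when $9^j\ge k$ and call the result $O$. For $l\le k$, the least $j$ with $9^j\ge l$ has $3^j\le3\sqrt l$. This proves (i) with the constant $45C_1$.

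  For (ii), apply Lemma~\ref{le:iso} to $(X,X')$. This gives an isometry $(O',O'')$ with error at most $f:=C_1\sqrt{2k}$, and
  \[
    \|O^TB[X']\|_2\le f+\sqrt\mu\,\|(O-O')^TO''\|_2\le2f+45C_1\sqrt k\le C_2\sqrt k .\qedhere
  \]
\end{proof}

We obtain a null space property in which a Ky Fan norm takes the place of the nuclear norm.

\begin{proposition}\label{pr:nsp}
  Let $k\ge1$, $kD^2\le n$ and $\lambda\ge\lambda_0:=25C_2^2$. With probability at least $1-6e^{-5n}$, every $Z\in\M$ satisfies
  \begin{equation}\label{eq:nsp}
    \|Z\|_{(k)}\le\frac{\lambda_0}{4\lambda}\,\|Z\|_{(kD^2)}+2\sqrt k\,\|\bar\Phi(Z)\|_2 .
  \end{equation}
\end{proposition}

\begin{proof}
  Assume that the event of Lemma~\ref{le:iso} holds for both families $B_t$ and $B_t'$. Split a singular value decomposition of $Z$ into consecutive blocks $Z_j=X_j\Sigma_jY_j^T$, $j\ge0$, of $k$ terms each; the last block may be shorter. Let $O$ and $O'$ be the isometries that Lemma~\ref{le:nested} assigns to $B[X_0]$ and $B'[Y_0]$. We test $\Phi(Z)$ against $OO'^T$.

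  Put $\Lambda:=\Sigma_0^{1/2}\otimes\Id_D$. By \eqref{eq:fact},
  \[
    \langle\Phi(Z_0),OO'^T\rangle=\bigl\langle O^TB[X_0]\Lambda,\ O'^TB'[Y_0]\Lambda\bigr\rangle .
  \]
  Property (i) and summation by parts give $\|(B[X_0]-\sqrt\mu\,O)\Lambda\|_2^2\le C_2^2\|Z\|_{(k)}$, and likewise for $B'$. Thus both factors lie within distance $C_2\|Z\|_{(k)}^{1/2}$ of $\sqrt\mu\,\Lambda$, whose squared Frobenius norm is $\lambda\|Z\|_{(k)}$. Therefore
  \begin{equation}\label{eq:head}
    \langle\Phi(Z_0),OO'^T\rangle\ge\bigl(\lambda-2C_2\sqrt\lambda-C_2^2\bigr)\|Z\|_{(k)}\ge\frac\lambda2\|Z\|_{(k)} .
  \end{equation}

  For $j\ge1$ we have $|\langle\Phi(Z_j),OO'^T\rangle|\le\sigma_{jk+1}(Z)\,w_j$, where
  \[
    w_j:=\|O^TB[X_j]\|_2\,\|O'^TB'[Y_j]\|_2\le C_2^2k
  \]
  by property (ii). Moreover, $\sum_j\|O^TB[X_j]\|_2^2\le\sum_t\|O^TB_t\|_2^2\le C_2^2kD^2$, and likewise for $B'$. Hence $\sum_jw_j\le C_2^2kD^2$. Since the singular values decrease,
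  \begin{equation}\label{eq:tail}
    \sum_{j\ge1}\sigma_{jk+1}(Z)\,w_j\le C_2^2k\sum_{j=1}^{D^2}\sigma_{jk+1}(Z)\le C_2^2\|Z\|_{(kD^2)} .
  \end{equation}
  Finally, $|\langle\Phi(Z),OO'^T\rangle|\le\sqrt{kD}\,\|\Phi(Z)\|_2=\lambda\sqrt k\,\|\bar\Phi(Z)\|_2$. Together with \eqref{eq:head} and \eqref{eq:tail}, this proves \eqref{eq:nsp}.
\end{proof}

We apply the proposition twice. Let $C_0:=32\lambda_0^2$ and $C_0nr\le m\le n^2$, and set
\[
  b:=\bigl\lfloor\sqrt{m/2}\bigr\rfloor,\quad
  D_1:=\Bigl\lceil\frac{\lambda_0n}{b}\Bigr\rceil,\quad
  D_2:=\Bigl\lceil\frac{\lambda_0\sqrt r\,n}{b}\Bigr\rceil,\quad
  s:=\max\{rD_1^2,D_2^2\}.
\]
Since $b^2\ge m/8$, we have $s\le C_0Lr\le n$. Let $\bar\Phi_1$ and $\bar\Phi_2$ be independent operators of the form \eqref{eq:Phi} with $D_1$ and $D_2$ terms, and define
\begin{equation}\label{eq:A}
  \cA:=(\bar\Phi_1,\bar\Phi_2).
\end{equation}
This operator takes $2b^2\le m$ measurements.

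\begin{theorem}\label{th:upper}
  Let $C_0nr\le m\le n^2$, $\alpha=1/(8\sqrt r)$ and $\beta=s\alpha$. With probability at least $1-e^{-n}$, the operator \eqref{eq:A} has the following property. For all $X\in\M$, all data $y=\cA X+\omega$, and every solution $(\hat U,\hat V)$ of \eqref{eq:multi},
  \begin{equation}\label{eq:error}
    \|\hat U+\hat V-X\|_\infty\le\frac1{\sqrt r}\sum_{i=r+1}^s\sigma_i(X)+8\|\omega\|_2 .
  \end{equation}
\end{theorem}

\begin{proof}
  Apply Proposition~\ref{pr:nsp} to $\bar\Phi_1$ with $k=r$ and to $\bar\Phi_2$ with $k=1$. With probability at least $1-12e^{-5n}\ge1-e^{-n}$, all $Z\in\M$ satisfy
  \begin{align}
    \|Z\|_{(r)}&\le\tfrac14\|Z\|_{(s)}+2\sqrt r\,\|\cA Z\|_2,\label{eq:I1}\\
    \|Z\|_\infty&\le2\alpha\|Z\|_{(s)}+2\|\cA Z\|_2.\label{eq:I2}
  \end{align}
  Let $Z:=\hat U+\hat V-X$ and $\tau:=\sum_{i=r+1}^s\sigma_i(X)$. Mirsky's inequality \cite[Chapter IV]{Bha} states that $\|X+Z\|_{(s)}\ge\sum_{i\le s}|\sigma_i(X)-\sigma_i(Z)|$. Treating $i\le r$ and $i>r$ separately, we obtain
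  \begin{equation}\label{eq:mirsky}
    \|X+Z\|_{(s)}-\|X\|_{(s)}\ge\|Z\|_{(s)}-2\|Z\|_{(r)}-2\tau .
  \end{equation}
  By Lemma~\ref{le:single}, $\|\cA Z-\omega\|_2+\alpha\|X+Z\|_{(s)}\le\|\omega\|_2+\alpha\|X\|_{(s)}$. Hence
  \[
    \|\cA Z\|_2+\alpha\bigl(\|Z\|_{(s)}-2\|Z\|_{(r)}\bigr)\le2\alpha\tau+2\|\omega\|_2 .
  \]
  By \eqref{eq:I1}, the left-hand side is at least $\frac12\|\cA Z\|_2+\frac\alpha2\|Z\|_{(s)}$. By \eqref{eq:I2}, this is at least $\frac14\|Z\|_\infty$.
\end{proof}

\begin{remark}
  The two parts of $\cA$ have different tasks. The first prevents the $r$ leading singular values of a kernel element from dominating the following ones. By itself it leads to a ratio of order $Lr$. The second forces the largest singular value to be small relative to $\|Z\|_{(s)}$, which gains the factor $\sqrt r$.
\end{remark}

\section{Sets of Exact Rank Recovery---Arbitrary Operators}\label{se:lower}

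We now prove that no operator performs much better.

\begin{theorem}\label{th:lower}
  Let $1\le r<n$ and $1\le m\le n^2/2$. The kernel of every linear map $\cA\colon\M\to\R^m$ contains a matrix $Z\ne0$ with
  \[
    \sigma_{r+1}(Z)\le\frac{C\log^2L}{L\sqrt r}\,\sigma_1(Z)
    \qquad\text{and}\qquad
    \tau_{r,2}(Z)\le\frac{C}{\sqrt L}\,\sigma_1(Z).
  \]
\end{theorem}

The idea is to replace a random rank-one matrix $xy^T$ by a dense matrix with the same measurements. We approximate the large part of this dense matrix by a low-rank sample and repeat the procedure with the sampling error. The difficulty is that the errors might concentrate on directions that $\cA$ measures particularly well. We prevent this by first rescaling $\cA$ and then working throughout with linear functions of $xy^T$.

Operators on $\M$ are regarded as $n^2\times n^2$ matrices, with the corresponding Schatten norms. We use the convention $(S\otimes S')W=SWS'^T$, and $\cF W:=W^T$ denotes transposition. A positive semidefinite operator $\cG$ has two \emph{partial traces} $G,G'\in\M$. These are the positive semidefinite matrices defined by
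\[
  \tr(GY)=\tr\bigl(\cG(Y\otimes\Id)\bigr),\qquad \tr(G'Y)=\tr\bigl(\cG(\Id\otimes Y)\bigr),\qquad Y\in\M .
\]
We call $\cG$ \emph{$\gamma$-flat} if $G,G'\preceq\gamma n\,\Id$. Flatness passes to smaller positive semidefinite operators and to $\cF\cG\cF$.

\begin{lemma}\label{le:balance}
  Let $\delta:=100m/n^2$. There exist matrices $0\preceq P,Q\preceq\Id$ such that $\Id-P$ and $\Id-Q$ have rank at most $n/100$, and a $\delta$-flat operator $0\preceq\cM\preceq\Id$ with $\tr\cM\le m$, such that
  \[
    \cA\,(P\otimes Q)\,(\Id-\cM)=0 .
  \]
\end{lemma}

\begin{proof}
  For $\varepsilon>0$, maximize
  \[
    \delta n\,(\log\det P^2+\log\det Q^2)-\log\det\bigl(\varepsilon\,\Id+\cA(P^2\otimes Q^2)\cA^*\bigr)
  \]
  over $0\prec P,Q\preceq\Id$. A maximizer exists, because the objective tends to $-\infty$ when $P$ or $Q$ becomes singular. At a maximizer, put
  \[
    \cB:=\cA(P\otimes Q),\qquad\cM:=\cB^*(\varepsilon\,\Id+\cB\cB^*)^{-1}\cB .
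  \]
  Then $0\preceq\cM\preceq\Id$ and $\tr\cM\le m$. For $Y\succeq0$ and small $t>0$, we may replace $P^2$ by $P(\Id-tY)P$. Differentiation at $t=0$ gives
  \[
    \tr\bigl(\cM(Y\otimes\Id)\bigr)\le\delta n\tr Y .
  \]
  If $Y$ is the orthogonal projection onto the range of $\Id-P$, then small negative $t$ are feasible as well, so equality holds. Hence $\rank(\Id-P)\le m/(\delta n)=n/100$. The same argument applies to $Q$. Finally, $\|\cB(\Id-\cM)\|_\infty\le\sqrt\varepsilon$. The remaining properties are preserved under limits, so we conclude by letting $\varepsilon\to0$ along a sequence for which $P$, $Q$ and $\cM$ converge.
\end{proof}

For a finite family $A=(A_{ij})$ of matrices of equal size, consider four block matrices: the row of all $A_{ij}$, the column of all $A_{ij}$, the matrix with $A_{ij}$ in position $(i,j)$, and the matrix with $A_{ij}$ in position $(j,i)$. Let $[A]$ be the largest of their spectral norms.

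\begin{lemma}\label{le:chaos}
  Let $g,g'$ be independent standard Gaussian vectors, let $q\ge1$ be an integer, and let $[A]\le\theta$. Then
  \[
    \E\Bigl\|\sum_{i,j}g_ig_j'A_{ij}\Bigr\|_{2q}^{2q}\le4q^{2q}\theta^{2q-2}\sum_{i,j}\|A_{ij}\|_2^2 .
  \]
  If $i$ and $j$ have the same range, the same estimate with an additional factor $2^{2q}$ holds for $\sum_{i,j}(g_ig_j-\E g_ig_j)A_{ij}$.
\end{lemma}

\begin{proof}
  The non-commutative Khintchine inequality \cite{Buc} gives
  \[
    \E\Bigl\|\sum_ig_iA_i\Bigr\|_{2q}^{2q}\le q^q\bigl(\|\mathrm{row}(A_i)\|_{2q}^{2q}+\|\mathrm{col}(A_i)\|_{2q}^{2q}\bigr).
  \]
  Applying it first in $g$ and then in $g'$ produces the four block matrices. Each of them satisfies $\|\cdot\|_{2q}^{2q}\le\theta^{2q-2}\sum_{i,j}\|A_{ij}\|_2^2$. For the second claim, note that $gg^T-\Id$ is a conditional expectation of $gg^T-g'g'^T$, which has the same law as $gg'^T+g'g^T$. Now use Jensen's inequality and the triangle inequality.
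\end{proof}

Splitting the singular value decomposition of a matrix $W$ at a level $t>0$ gives $W=W'+W''$ with
\begin{equation}\label{eq:split}
  \|W'\|_\infty\le t,\qquad\|W'\|_2\le\|W\|_2,\qquad\|W''\|_2^2\le t^{2-2q}\|W\|_{2q}^{2q}.
\end{equation}

For an operator $\cV$ on $\M$, let $[\cV]$ denote the quantity $[A]$ for the family $A_{ij}=\cV(e_ie_j^T)/n$. This is a norm, and it does not increase if $\cV$ is multiplied from the right by a tensor product of orthogonal projections. If $\cV\cV^*$ is $\gamma$-flat, then the row and the column have norm at most $\sqrt{\gamma/n}$. The other two block matrices have the norms $\|\cV\|_\otimes$ and $\|\cV\cF\|_\otimes$, where
\[
  \|\cV\|_\otimes:=\frac1n\max\bigl\{\langle\cV,Y\otimes Y'\rangle:\ \|Y\|_2=\|Y'\|_2=1\bigr\}.
\]
The next lemma is one step of our construction.

\begin{lemma}\label{le:step}
  Let $\gamma>0$, and let $\cW\cW^*$ and $\cW^*\cW$ be $\gamma$-flat. Let $\theta\ge\sqrt{\gamma/n}$, let $\rho,q\ge1$ be integers, and put $\varepsilon:=12q\gamma/(\theta\sqrt\rho)$. Then
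  \[
    \cW=\cV+\cR+\cU+\cN,
  \]
  where $\rank\cR(xy^T)\le2\rho$ for all $x,y\in\R^n$, and
  \[
    [\cV]\le2\theta,\qquad\|\cV\|_2\le\|\cW\|_2,\qquad\|\cU\|_\infty\le\varepsilon,\qquad\|\cN\|_2\le2\cdot3^{-q}n\varepsilon .
  \]
\end{lemma}

\begin{proof}
  The singular value decomposition of the bilinear form $\langle\cW,Y\otimes Y'\rangle$ gives
  \[
    \cW=\sum_iw_i\,S_i\otimes S_i',\qquad w_i\ge0,
  \]
  where the families $S_i/\sqrt n$ and $S_i'/\sqrt n$ are orthonormal and $\|\cW\|_\otimes=\max_iw_i$. The flatness assumptions say precisely that
  \[
    \sum_iw_i^2S_iS_i^T,\quad\sum_iw_i^2S_i^TS_i,\quad\sum_iw_i^2S_i'S_i'^T,\quad\sum_iw_i^2S_i'^TS_i'\ \preceq\ \gamma\,\Id .
  \]
  They are therefore inherited by every partial sum. Let $\cH_1$ be the sum of the terms with $w_i>\theta$. Absorbing $\sqrt{w_i}$ into each factor and writing $\kappa:=\gamma/\theta$, we obtain a representation $\cH_1=\sum_iH_i\otimes H_i'$ with
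  \begin{equation}\label{eq:kappa}
    \sum_iH_iH_i^T,\quad\sum_iH_i^TH_i,\quad\sum_iH_i'H_i'^T,\quad\sum_iH_i'^TH_i'\ \preceq\ \kappa\,\Id .
  \end{equation}
  The operator $(\cW-\cH_1)\cF$ also satisfies the flatness assumptions. Let $\cH_2$ be obtained from it in the same way, and set
  \[
    \cV:=\cW-\cH_1-\cH_2\cF .
  \]
  Then $\cV\cV^*$ is $\gamma$-flat, $\|\cV\|_2\le\|\cW\|_2$, and $\|\cV\cF\|_\otimes\le\theta$. Moreover, $\|\cV\|_\otimes\le\theta+\|\cH_2\cF\|_\otimes$. Using the representation \eqref{eq:kappa} of $\cH_2$ and the Cauchy--Schwarz inequality, we find
  \[
    \langle\cH_2\cF,Y\otimes Y'\rangle=\sum_i\langle Y^TH_i,\ H_i'^TY'\rangle\le\kappa\|Y\|_2\|Y'\|_2 .
  \]
  Hence $\|\cH_2\cF\|_\otimes\le\kappa/n\le\theta$, and $[\cV]\le2\theta$ follows.

  Next we sample $\cH=\sum_iH_i\otimes H_i'$ for $\cH\in\{\cH_1,\cH_2\}$. With independent standard Gaussian variables $g_{li}$, put
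  \[
    \hat\cH:=\frac1\rho\sum_{l=1}^\rho\Bigl(\sum_ig_{li}H_i\Bigr)\otimes\Bigl(\sum_jg_{lj}H_j'\Bigr).
  \]
  Then $\hat\cH-\cH$ is a centred quadratic form as in Lemma~\ref{le:chaos}. Its coefficient at $((l,i),(l',j))$ is $H_i\otimes H_j'/\rho$ if $l=l'$ and zero otherwise. By \eqref{eq:kappa}, the row and the column of these coefficients have norm at most $\eta:=\kappa/\sqrt\rho$. In particular, their squared Frobenius norms sum to at most $n^2\eta^2$. The other two block matrices are block diagonal in $l$, with diagonal blocks
  \[
    \tfrac1\rho\,\mathrm{col}(H_i\otimes\Id)\,\mathrm{row}(\Id\otimes H_j')
    \qquad\text{and}\qquad
    \tfrac1\rho\,\mathrm{col}(\Id\otimes H_j')\,\mathrm{row}(H_i\otimes\Id).
  \]
  Their norms are at most $\kappa/\rho\le\eta$. Lemma~\ref{le:chaos} gives $\E\|\hat\cH-\cH\|_{2q}^{2q}\le4n^2(2q\eta)^{2q}$.

  Put $\cR:=\hat\cH_1+\hat\cH_2\cF$, which has the required rank property, and $\cD:=\cW-\cV-\cR$. By the triangle inequality, some realization satisfies $\|\cD\|_{2q}^{2q}\le4n^2(4q\eta)^{2q}$. Splitting $\cD$ as in \eqref{eq:split} at the level $12q\eta=\varepsilon$ yields $\cU$ and $\cN$.
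\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
  If $m<nr$, then the kernel contains a non-zero matrix supported on the first $r$ rows, and we are done.

  Suppose next that $2\le L<10^4$, and let $\cP$ be the orthogonal projection onto $(\ker\cA)^\perp$. Since $\tr\cP\le m$, some $X=e_ie_j^T$ has $\|\cP X\|_2^2\le1/L$. Then $Z=X-\cP X$ satisfies $\sigma_1(Z)\ge1/2$, $\tau_{r,2}(Z)\le L^{-1/2}$ and $\sigma_{r+1}(Z)\le(Lr)^{-1/2}$, which suffices.

  From now on, let $m\ge nr$ and $L\ge10^4$; in particular, $n\ge10^4$. Take $P$, $Q$, $\cM$ and $\delta=100/L\le1/100$ from Lemma~\ref{le:balance}. Let $\rho=4^J$ be the largest power of $4$ with $4\rho\le r+3$, so that $r/16<\rho\le r$. Put
  \[
    q:=\lceil2\log(1/\delta)\rceil,\qquad\theta:=\frac{100q\delta}{\sqrt\rho}.
  \]
  Then $q\ge10$ and $2q\,3^{1-q}\le\delta$. For $0\le j\le J$, set
  \[
    \gamma_j:=32^{-j}\delta,\qquad\theta_j:=2^{-j}\theta,\qquad\rho_j:=4^{-j}\rho .
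  \]
  Since $\delta n\ge\rho$, we have $\theta_j\ge\sqrt{\gamma_j/n}$.

  \emph{Step 1: The iteration.}
  Starting from $\cU_0:=\Id$, we construct operators $\cU_j$ with $\|\cU_j\|_\infty\le8^{-j}$. Given $\cU_j$, the operator $\cU_j^*\cM\cU_j$ has trace at most $64^{-j}m$. Each of its partial traces therefore has at most $2^{-j}n/100$ eigenvalues larger than $\gamma_jn$. Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections onto the spans of the remaining eigenvectors, and put
  \[
    \cU_j':=\cU_j(\Pi_j\otimes\Pi_j'),\qquad\cW_j:=\cM\cU_j' .
  \]
  Then $\cU_j'^*\cM\cU_j'$ is $\gamma_j$-flat. Since $\cW_j^*\cW_j\preceq\cU_j'^*\cM\cU_j'$ and $\cW_j\cW_j^*\preceq64^{-j}\cM$, these two operators are $\gamma_j$-flat as well, and $\|\cW_j\|_2\le8^{-j}\sqrt m$.

  For $j<J$, apply Lemma~\ref{le:step} with $\gamma_j$, $\theta_j$ and $\rho_j$. Here $\varepsilon=0.12\cdot8^{-j}\le8^{-j-1}$. We obtain
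  \begin{equation}\label{eq:iter}
    \cW_j=\cV_j+\cR_j+\cU_{j+1}+\cN_j,
  \end{equation}
  with $\|\cU_{j+1}\|_\infty\le8^{-j-1}$ and $\|\cN_j\|_2\le8^{-j-1}\delta n$.

  For $j=J$ no sampling is needed. Indeed,
  \[
    \langle\cW_J,Y\otimes Y'\rangle
    =\bigl\langle\cM^{1/2}\cU_J'(\Id\otimes Y'^T),\ \cM^{1/2}(Y\otimes\Id)\bigr\rangle
    \le n\sqrt{\gamma_J\delta}\,\|Y\|_2\|Y'\|_2,
  \]
  and the same estimate holds with $\cU_J'\cF$ in place of $\cU_J'$. As $\sqrt{\gamma_J\delta}\le4^{-J}\delta\le\theta_J$, the operator $\cV_J:=\cW_J$ satisfies $[\cV_J]\le\theta_J$.

  Let $\cV:=\sum_{j\le J}\cV_j$, $\cR:=\sum_{j<J}\cR_j$ and $\cN:=\sum_{j<J}\cN_j$. Summing the geometric series gives
  \begin{equation}\label{eq:sums}
    [\cV]\le4\theta,\quad\|\cV\|_2^2\le\frac{\delta n^2}{50},\quad\|\cN\|_2\le\frac{\delta n}7,\quad\rank\cR(xy^T)\le3(\rho-1).
  \end{equation}

  \emph{Step 2: A random kernel element.}
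  Let $\Pi$ be the orthogonal projection onto the space of vectors fixed by $P$ and by all $\Pi_j$. Define $\Pi'$ in the same way from $Q$ and the $\Pi_j'$. Both have rank at least $0.97n$. With independent standard Gaussian vectors $g,g'$, put $x:=\Pi g/\sqrt n$, $y:=\Pi'g'/\sqrt n$, and
  \begin{equation}\label{eq:Z1}
    \tilde Z:=\sum_{j=0}^J(\Id-\cM)\,\cU_j(xy^T),\qquad Z:=P\tilde ZQ .
  \end{equation}
  By Lemma~\ref{le:balance}, $Z\in\ker\cA$. Since $\cM\cU_j(xy^T)=\cW_j(xy^T)$, the identities \eqref{eq:iter} telescope to
  \[
    \tilde Z=xy^T-\cR(xy^T)-\cV(xy^T)-\cN(xy^T).
  \]
  Split $W:=\cV(xy^T)$ as in \eqref{eq:split} at the level $12q\theta$. Lemma~\ref{le:chaos} and \eqref{eq:sums} give $\E\|W''\|_2^2\le4q^23^{2-2q}\delta/50\le\delta^3/50$. Thus $N:=W''+\cN(xy^T)$ satisfies $\E\|N\|_2^2\le\delta^2$, and
  \begin{equation}\label{eq:Z2}
    \tilde Z=K-W'-N,\qquad\rank K\le3\rho-2,\qquad\|W'\|_\infty\le12q\theta .
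  \end{equation}
  We also have $\E\|W\|_2^2\le\delta/50$ and $\E\|\cM(xy^T)\|_2^2\le m/n^2\le10^{-4}$. The variables $\|x\|_2^2$ and $\|y\|_2^2$ have mean at least $0.97$ and variance at most $2/n$. By the inequalities of Markov and Chebyshev, the events
  \[
    \|N\|_2\le2\delta,\quad\|W\|_2\le\sqrt\delta,\quad\|\cM(xy^T)\|_2\le0.1,\quad\min\{\|x\|_2^2,\|y\|_2^2\}\ge0.8
  \]
  fail with probabilities at most $0.25$, $0.02$, $0.01$ and $0.02$. Fix a realization in which they all hold.

  \emph{Step 3: Its singular values.}
  From \eqref{eq:Z1} we obtain
  \[
    \|\tilde Z-xy^T\|_2\le\|\cM(xy^T)\|_2+\tfrac17\|x\|_2\|y\|_2 .
  \]
  Since $Px=x$ and $Qy=y$, it follows that
  \[
    \sigma_1(Z)\ge\frac{x^T\tilde Zy}{\|x\|_2\|y\|_2}\ge\frac67\cdot0.8-0.1>\frac12 .
  \]
  On the other hand, $\sigma_i(Z)\le\sigma_i(\tilde Z)$ for all $i$, and $(3\rho-2)+\rho\le r+1$. Hence \eqref{eq:Z2} and Weyl's inequalities yield
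  \[
    \sigma_{r+1}(Z)\le\|W'\|_\infty+\sigma_\rho(N)\le\frac{(1200q^2+2)\,\delta}{\sqrt\rho},
  \]
  while $\tau_{r,2}(Z)\le\|W'+N\|_2\le\sqrt\delta+2\delta$. The claim follows from $\delta=100/L$, $q\le C\log L$ and $\rho>r/16$.
\end{proof}

\begin{remark}
  The rescaling in Lemma~\ref{le:balance} cannot be omitted. If $\cA$ reads off a corner of size $\sqrt m\times\sqrt m$, then noise of spectral norm about $L^{-1/2}$ is needed to conceal $xy^T$ for typical unit vectors $x$ and $y$. The signal that is concealed at the level $L^{-1}$ has to be adapted to $\cA$.
\end{remark}

\section{Admissible Signal-to-Noise Ratios}\label{se:adm}

Combining the two preceding sections, we can determine which ratios $c/d$ permit exact rank recovery. The case $p=\infty$ of the following result is \eqref{eq:law}.

\begin{theorem}\label{th:law}
  Let $C_0nr\le m\le n^2/2$ and $2\le p\le\infty$. Then
  \[
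    \frac{L^{1-1/p}\,r^{1/2-1/p}}{C\,(\log L)^{2-4/p}}
    \le\inf_{\cA}R_{p,r}(\cA)
    \le C\,L^{1-1/p}\,r^{1/2-1/p},
  \]
  where the infimum runs over all linear maps $\cA\colon\M\to\R^m$. With probability at least $1-e^{-n}$, the operator \eqref{eq:A} attains the upper bound for all these $p$ simultaneously. The rank is then obtained by solving \eqref{eq:multi} with the parameters of Theorem~\ref{th:upper} and counting the singular values of $\hat U+\hat V$ that exceed $c/2$.
\end{theorem}

\begin{proof}
  The lower bound follows from Lemma~\ref{le:nec}, Theorem~\ref{th:lower} and the inequality $\tau_{r,p}(Z)\le\sigma_{r+1}(Z)^{1-2/p}\,\tau_{r,2}(Z)^{2/p}$.

  For the upper bound, let $(U,V)\in\cS^p_{c,d,r}$. Then $\sigma_{r+i}(U+V)\le\sigma_i(V)$ for all $i\ge1$. By \eqref{eq:error} and H\"older's inequality,
  \[
    \|\hat U+\hat V-U\|_\infty<d\,\bigl(1+s^{1-1/p}r^{-1/2}\bigr).
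  \]
  If $c/d\ge2+2s^{1-1/p}r^{-1/2}$, the right-hand side is at most $c/2$. Exactly $\rank U$ singular values of $\hat U+\hat V$ then exceed $c/2$. It remains to recall that $s\le C_0Lr$.
\end{proof}

\begin{remark}
  The same bounds govern uniform low-rank approximation in the spectral norm. Suppose that a decoder $\Delta$ satisfies $\|\Delta(\cA X)-X\|_\infty\le K\sigma_{r+1}(X)$ for all $X\in\M$. Taking $X=0$ and $X=Z$ from Theorem~\ref{th:lower} shows that $K\ge L\sqrt r/(C\log^2L)$. In the range of Theorem~\ref{th:law}, the value $K=C_0L\sqrt r$ is achieved by \eqref{eq:error}.
\end{remark}

Finally, we show that the choice of the operator alone does not explain the improvement over \eqref{eq:classical}. On the same operator, the standard single-penalty decoder amplifies the noise by a factor that grows with $n$ when $L$ is fixed.

\begin{proposition}\label{pr:single}
  Let $C_0nr\le m\le n^2/2$, and let $\cA$ be given by \eqref{eq:A}. With probability at least $1-e^{-n}$, there is $V$ with $\|V\|_\infty\le1$ such that the problem $\min\{\|X\|_1:\cA X=\cA V\}$ has a unique solution $\hat X$, and
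  \[
    \|\hat X\|_\infty\ge\frac{\sqrt{nL}}{C\log^2L}.
  \]
\end{proposition}

\begin{proof}
  Apply Proposition~\ref{pr:nsp} to $\bar\Phi_1$ with $k:=\lfloor n/D_1^2\rfloor\ge n/(2C_0L)$. With the stated probability, $\|Z\|_{(k)}\le\frac14\|Z\|_1$ for all $Z\in\ker\cA$. By \eqref{eq:mirsky} with $k$ and $n$ in place of $r$ and $s$, every matrix of rank at most $k$ is then the unique minimizer of the nuclear norm for its own data.

  Take $Z$ from Theorem~\ref{th:lower} with $k$ in place of $r$. Its rank exceeds $k$, so we may normalize $\sigma_{k+1}(Z)=1$. Let $\hat X$ consist of the $k$ leading terms of its singular value decomposition, and put $V:=\hat X-Z$. Then $\cA V=\cA\hat X$, $\|V\|_\infty=1$, and $\|\hat X\|_\infty\ge L\sqrt k/(C\log^2L)$.
\end{proof}

\begin{remark}
  Proposition~\ref{pr:single} concerns equality constraints; we make no claim about nuclear norm regularization with a tuned parameter. Theorem~\ref{th:law} is sharp up to constants whenever the compression factor $L$ is bounded. For growing $L$ and $p>2$ a logarithmic gap remains. It comes from the two applications of Lemma~\ref{le:chaos}, and we do not know whether it can be closed. The constants have not been optimized, and the results are meant as statements about orders of magnitude.
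\end{remark}

\end{document}
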